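\documentclass[11pt,letterpaper]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\vbl}{\operatorname{vbl}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\false}[1]{\mathbf{1}[#1\text{ false}]}

\title{The conflict threshold for $k$-CNF formulas with bounded variable intersections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two clauses conflict if they contain a variable with opposite signs. We study the least number $\mu_c(k,\alpha)$ of conflicts in an unsatisfiable $k$-CNF formula in which any two clauses share at most $\alpha$ variables. We show that $\mu_c(k,\alpha)=2^{k(g(\alpha/k)+1/\alpha)+o(k)}$, uniformly for $1\le\alpha\le k$, where $g$ is given by an explicit integral. The function $g$ decreases strictly from $g(0)=2$ until $\alpha/k\approx 0.473$ and is constant from there on. For every fixed $\alpha$ we show more precisely that $\mu_c(k,\alpha)$ is $2^{k(2+1/\alpha)}$ up to a factor polynomial in $k$. In particular, unsatisfiable linear formulas need about $8^k$ conflicts. It follows that the thresholds for conflicts and for clause intersection pairs agree up to a subexponential factor if and only if $\alpha=o(k)$.
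\end{abstract}

\bigskip

\section{Introduction}

A $k$-CNF formula is satisfiable if its clauses do not interact too much. One way to measure the interaction is to count the pairs of clauses that have a variable in common. Chandrasekaran, Goyal and Haeupler \cite{CGH} did this for $\alpha$-intersecting formulas, in which no two clauses share more than $\alpha$ variables. For fixed $\alpha$ they showed that the least \emph{number of clause intersection pairs} $\mu_i(k,\alpha)$ in an unsatisfiable formula of this kind is $2^{k(2+1/\alpha)}$, up to a factor polynomial in $k$.

Two clauses that agree on the signs of their common variables do not obstruct each other. A finer measure is therefore the \emph{number of conflicts}, which counts only the pairs that disagree on some sign. We write $\mu_c(k,\alpha)$ for its threshold. The two measures can be far apart, because a variable that nearly always has the same sign creates many intersections and few conflicts. Scheder and Zumstein \cite{SZ} used such variables to build unsatisfiable formulas with $O(3.51^k)$ conflicts, although about $4^k$ intersections are always needed. The clauses in their formulas overlap in as many as $k$ variables.

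In this paper we ask how much overlap is needed before unbalanced variables save conflicts, and how large the saving then is. We answer both questions on the exponential scale by finding the growth rate of $\mu_c(k,\alpha)$ for all $\alpha$. For fixed $\alpha$ the saving is at most polynomial in $k$. Thus the satisfiability test of \cite{CGH} remains valid, up to such a factor, when all intersections other than conflicts are ignored. For $\alpha=\beta k$ with a constant $\beta>0$ the saving is exponential. It grows with $\beta$ up to a critical value near $0.473$, and larger overlaps do not improve its rate.

\section{Related work}

Conflicts in unrestricted formulas, which is the case $\alpha=k$, were studied by Scheder and Zumstein \cite{SZ08,SZ}. They proved $\Omega(2.69^k)\le\mu_c(k,k)\le O(3.51^k)$ and asked whether $\mu_c(k,k)^{1/k}$ converges. The case $\alpha=k$ of our result shows that it does, with a limit of about $3.266$. The notation $\mu_c$ is from \cite{CGH}, where conflicts are mentioned as a harder quantity and only the case $\alpha=k$ is discussed. We know of no earlier study of the dependence on $\alpha$. For linear formulas ($\alpha=1$), the known thresholds for clauses \cite{Scheder08,Scheder10,CGH} and for intersections \cite{CGH} place $\mu_c(k,1)$ between roughly $4^k$ and $8^k$.

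We take two ideas from \cite{SZ}. One is to bias a variable according to the $k$-th root of a number of occurrences. The other is a random formula with only positive and only negative clauses, which goes back to Erd\H{o}s \cite{Erdos}. It is used once in \cite{SZ}, while we nest it with a different bias at each level. For small $\alpha$ our upper bound is a variant of the known algebraic construction \cite{Kuzjurin,KR,Scheder10}.

Our lower bound for small $\alpha$ combines the shrinking operation of Erd\H{o}s and Lov\'asz \cite{EL}, as used in \cite{Scheder08,CGH}, with Beck's technique of freezing variables \cite{Beck}, which we apply along a degeneracy order. Degeneracy and a bound on the size also replace the maximum degree in the coloring results of \cite{BFSSZ,BDL}. Our general lower bound uses a weighted local lemma. It is close to the partial resampling theorem of Harris and Srinivasan \cite{HS}, and its statement about the resulting distribution parallels \cite{HSS}. We include a short proof of the version we need.

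\section{Preliminaries}

A clause is a set of literals on distinct variables, and $\vbl(C)$ is the set of variables of $C$. A set of literals is {\bfseries false} if all its members are false. A $k$-CNF is a finite set of clauses of size exactly $k$. A formula is {\bfseries $\alpha$-intersecting} if any two distinct clauses share at most $\alpha$ variables. A {\bfseries conflict} is an unordered pair of clauses $C,D$ with $u\in C$ and $\bar u\in D$ for some literal $u$. We write $c(F)$ for the number of conflicts of $F$ and $d(u)$ for the number of clauses containing $u$. If $F$ is $\alpha$-intersecting, then
\begin{equation}\label{eq:products}
\sum_x d(x)\,d(\bar x)\le\alpha\,c(F).
\end{equation}
The {\bfseries conflict threshold} $\mu_c(k,\alpha)$ is the minimum of $c(F)$ over all unsatisfiable $\alpha$-intersecting $k$-CNFs $F$.

A literal is {\bfseries pure} if it occurs and its negation does not. Repeatedly deleting clauses with a pure literal does not affect satisfiability. A $k$-CNF $F$ without pure literals has at most $2c(F)$ clauses and at most $k\,c(F)$ variables.

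All logarithms are to base $2$. Throughout, ``large $k$'' means that $k$ exceeds an absolute constant, and all implied constants are absolute. We use the following standard consequence of the Lov\'asz Local Lemma \cite{EL,KST}.

\begin{theorem}\label{thm:lll}
A $j$-CNF in which every variable occurs in at most $2^j/(ej)$ clauses is satisfiable.
\end{theorem}

\section{Results}

For $0<t\le 1$ let
$$h(t)=1+t+\int_t^1\frac{a-t}{a(2^a-1)}\,da,\qquad\text{so that}\qquad h'(t)=1-\int_t^1\frac{da}{a(2^a-1)}.$$
The function $h$ is strictly convex and $h'(1)=1$. Since $2^a-1<a$ on $(0,1)$, we have $h'(1/2)<0$. Hence $h$ has a unique minimizer $t^*\in(1/2,1)$. For $0\le\beta\le1$ define
$$g(\beta)=h\big(\max\{1-\beta,\,t^*\}\big).$$
This is the minimum of $h(t)$ over $t\ge1-\beta$. It satisfies $2-\beta\le g(\beta)\le2$, is strictly decreasing on $[0,1-t^*]$, and is constant on $[1-t^*,1]$. Numerically, $t^*\approx0.527$ and $2^{g(1)}\approx3.266$. The proofs do not use these values.

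We give two lower bounds. The first is sharper but is restricted to small $\alpha$. The second holds for all $\alpha$ and needs the intersection bound only for conflicting pairs.

\begin{theorem}\label{thm:small}
Let $k$ be large and $1\le\alpha\le\sqrt k$. Every $\alpha$-intersecting $k$-CNF with at most
$$L_c=\frac1\alpha\left(\frac{2^{k-28\alpha}}{k^{12}}\right)^{2+1/\alpha}\text{ conflicts}$$
is satisfiable.
\end{theorem}

\begin{theorem}\label{thm:general}
Let $k$ be large and $1\le\alpha\le k$. Let $F$ be a $k$-CNF in which any two conflicting clauses share at most $\alpha$ variables. If $F$ has at most
$$L'_c=2^{\,k\,g(\alpha/k)-17k\log\log k/\log k}\text{ conflicts},$$
then $F$ is satisfiable.
\end{theorem}

The following theorem matches both bounds.

\begin{theorem}\label{thm:upper}
Let $k$ be large and $1\le\alpha\le k$. There is an unsatisfiable $\alpha$-intersecting $k$-CNF with at most
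$$U_c=k^4\,2^{k(2+1/\alpha)}\text{ clause intersection pairs},$$
and hence at most $U_c$ conflicts. There is also one with at most
$$U'_c=2^{\,k\,g(\alpha/k)+k/\alpha+6k/\log k}\text{ conflicts}.$$
\end{theorem}

\begin{corollary}\label{cor:threshold}
As $k\to\infty$, the conflict threshold satisfies:
\begin{itemize}
\item for $1\le\alpha\le\sqrt k$: \ $\log\mu_c=k(2+1/\alpha)+O(\alpha+\log k)$;
\item for $1\le\alpha\le k$: \ $\log\mu_c=k\,(g(\alpha/k)+1/\alpha)+O(k\log\log k/\log k)$;
\item for $1\le\alpha=\alpha(k)\le k$: \ $\mu_i/\mu_c=2^{o(k)}$ if and only if $\alpha=o(k)$.
\end{itemize}
\end{corollary}

\begin{proof}
The first item follows from Theorems \ref{thm:small} and \ref{thm:upper}. In the second, the lower bound follows from the first item when $\alpha\le\sqrt k$, and from Theorem \ref{thm:general} otherwise, since then $k/\alpha<\sqrt k$. For the third, Theorem \ref{thm:lll} gives $\mu_i=\Omega(4^k/k^2)$. Together with $\mu_c\le\mu_i\le U_c$ and the first item, this gives $\log\mu_i=k(2+1/\alpha)+O(\sqrt k)$ for all $\alpha$. Hence $\log(\mu_i/\mu_c)=k(2-g(\alpha/k))+o(k)$.
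\end{proof}

\section{Unbalanced Variables and a Weighted Local Lemma}

This section proves three lemmas for later use. In a biased random assignment, $q(u)$ denotes the probability that the literal $u$ is \emph{false}, so $q(u)+q(\bar u)=1$. For a set $A$ of literals we put $q(A)=\prod_{u\in A}q(u)$.

The first lemma explains where $g$ comes from. For $a>0$ let
$$f(a)=\max\{1,\,-\log(1-2^{-a})\}.$$
This function is non-increasing and equals $1$ for $a\ge1$. If $q(\bar u)=2^{-a}\ge1/2$, then $q(u)=2^{-f(a)}$.

\begin{lemma}\label{lem:calculus}
For $0<T\le k$ we have $k\,h(T/k)=2T+\int_T^k f(T/r)\,dr$. Moreover, for $1\le\alpha\le k$ and every $T>0$,
\begin{equation}\label{eq:sum}
T+\sum_{r=1}^k f\!\left(\frac{T}{\max\{r,k-\alpha\}}\right)\ \ge\ k\,g(\alpha/k).
\end{equation}
\end{lemma}

\begin{proof}
With $t=T/k$ and the substitution $a=T/r$, the identity becomes $h(t)=2t+t\int_t^1f(a)a^{-2}\,da$. At $t=1$ both sides have value $2$ and derivative $1$. On $(0,1)$ both have second derivative $-f'(t)/t=1/(t(2^t-1))$. So they are equal.

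For \eqref{eq:sum}, put $\rho=k-\alpha$. If $T>k$, the left side exceeds $2k$. If $T<\rho$ and $z=2^{-T/\rho}$, then $T+\rho f(T/\rho)=-\rho\log(z(1-z))\ge2\rho$. As $f$ is non-increasing, replacing $T$ by $\rho$ then does not increase the left side. We may therefore assume $\rho\le T\le k$. Now the $r$-th term equals $f(T/r)$, which is non-decreasing in $r$. The left side is thus at least $T+\int_0^kf(T/r)\,dr=k\,h(T/k)\ge k\,g(\alpha/k)$.
\end{proof}

\medskip

The next lemma is an analogue of Theorem \ref{thm:lll} in which the degree of a variable is replaced by $\sqrt{d(x)d(\bar x)}$. Some bound on the intersections is necessary here: there are unsatisfiable $k$-CNFs with $d(x)d(\bar x)=O(3.01^k)$ for all $x$ \cite{SZ}.

\begin{lemma}\label{lem:product}
Let $k$ be large and $1\le\alpha\le2\sqrt k$. Let $F$ be an $\alpha$-intersecting $k$-CNF with at most $16^k$ clauses. If $d(x)d(\bar x)\le(2^{k-27\alpha}/k^{12})^2$ for every variable $x$, then $F$ is satisfiable.
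\end{lemma}

\begin{proof}
We may assume that there are no pure literals. Put
$$Q=k^{12}2^{27\alpha},\qquad j=\lceil2\log k\rceil,\qquad\lambda=8k^5/Q,\qquad N=\lfloor k/(4\alpha)\rfloor.$$
Then $4^j\le4k^4$ and $N\ge k/(5\alpha)$. The numbers $b(u)=(Q\,d(u))^{-1/k}\le1$ satisfy $b(x)b(\bar x)\ge1/4$. Hence $b(x)$ and $b(\bar x)$ are both at least $1/4$, and their sum is at least $1$. For each variable, take its literal $u$ with the smaller $b(u)$ and set $q(u)=\min\{1/2,b(u)\}$. Every literal $u$ then satisfies
$$1/4\le q(u)\le3/4\qquad\text{and}\qquad q(u)^k\le\frac1{Q\,d(u)}.$$

\emph{Ordering the variables.} Given an order of the variables, call the first $k-j$ literals of a clause its head and the last $j$ its tail. We construct an order in which every variable $y$ satisfies
\begin{equation}\label{eq:order}
\sum_{C:\ y\text{ in the tail of }C}q(\text{head of }C)\le\lambda.
\end{equation}
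We fill the positions from last to first. Let $U$ be the set of variables not yet placed, and consider the clauses with more than $k-j$ variables in $U$. In each of them choose a literal $u$ on $U$ with the largest $q(u)$, and give the clause the weight $q(u)^{k-j}\le4^j/(Q\,d(u))$. A literal $u$ is chosen at most $d(u)$ times, so the total weight is at most $2|U|4^j/Q$. Hence some $y\in U$ lies in clauses of total weight at most $2k4^j/Q\le\lambda$. Place $y$ last among $U$. A clause with $y$ in its tail is among those considered, and its head lies on $U$. This proves \eqref{eq:order}.

\emph{Freezing.} Assign the variables independently according to $q$. Call a clause \emph{dangerous} if every true literal in its head is on a frozen variable. Call a variable \emph{frozen} if it is in the tail of a dangerous clause. This is well defined by induction along the order. A clause that is not dangerous stays satisfied however we change the frozen variables. Since $N\le2^j/(ej)$, Theorem \ref{thm:lll} lets us satisfy the tails of all dangerous clauses by such a change, provided that every variable lies in fewer than $N$ of them. We show that this holds with positive probability.

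\emph{Clusters.} A \emph{cluster} is a sequence of clauses $C_0,C_1,\dots,C_s$ with $N\le s<2N$, in which $C_1,\dots,C_s$ are distinct and the tail of each $C_i$, $i\ge1$, shares a variable with one of $C_0,\dots,C_{i-1}$. It is \emph{bad} if every true literal in the heads of $C_1,\dots,C_s$ is on a variable from the tails of $C_1,\dots,C_s$.

Let $S_i$ be the set of variables of $C_1,\dots,C_{i-1}$, and let $A_i$ be the part of the head of $C_i$ outside $S_i$. The sets $A_i$ have disjoint variables, and at most $sj$ of these variables are in the tails. So the cluster is bad with probability at most $\prod_{i=1}^s4^jq(A_i)$.

Fix $C_0,\dots,C_{i-1}$ and one of their at most $k^2$ variables $y$. We sum $q(A_i)$ over the choices of $C_i$ with $y$ in the tail. By \eqref{eq:order}, the choices whose head has fewer than $\alpha$ variables in $S_i$ contribute at most $4^\alpha\lambda$. There are at most $k^{2\alpha}$ other choices, because $y$ and $\alpha$ further variables determine a clause. Each of them has at most $2N\alpha\le k/2$ variables in $S_i$. Together they contribute at most $k^{2\alpha}(3/4)^{k/2-j}\le\lambda$. Consequently
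$$\sum_{C_i}4^jq(A_i)\le k^2\cdot4k^4\cdot2\cdot4^\alpha\lambda\le2^{-25\alpha}.$$
The expected number of bad clusters is at most $16^k\sum_{s\ge N}2^{-25\alpha s}\le2^{4k+1-5k}<1$. Fix an assignment with no bad cluster.

\emph{Counting dangerous clauses.} For dangerous clauses $C$ and $D$, say that $D$ \emph{supports} $C$ if the tail of $D$ shares a variable with the head of $C$. In that case the head of $D$ ends earlier than the head of $C$, so the relation is acyclic. Let $\cl(C)$ consist of $C$ and all clauses that support it directly or indirectly.

Suppose that $\mathcal D$ is a family of dangerous clauses whose tails each share a variable with one clause $C_0$, and that $|\cl(D)|\le N$ for all $D\in\mathcal D$. We claim that $|\bigcup_{D\in\mathcal D}\cl(D)|<N$. Otherwise, by adding the sets $\cl(D)$ one at a time, we obtain a union whose size is in $[N,2N)$. List it after $C_0$ in breadth-first order, starting with the chosen members of $\mathcal D$. The result is a cluster. It is bad, because the union contains every clause that supports one of its members. This proves the claim.

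Applying the claim to the clauses that support $C$ shows by induction that $|\cl(C)|\le N$ for every dangerous $C$. Applying it to the dangerous clauses with a given variable in their tail then shows that there are fewer than $N$ of them.
\end{proof}

\medskip

The last lemma keeps many weighted sums small at once, while hardly raising the probability that a given set of literals is false.

\begin{lemma}\label{lem:weighted}
Let the variables of a finite set $X$ be assigned independently according to $q$. Let $(L_i)_{i\in I}$ be finitely many functions. Each is a finite sum of terms $a\cdot\false{A}$, where $a\ge0$ and $A$ is a possibly empty clause on at most $k$ variables of $X$. Put $\eta=1/(e(k+1))$. Suppose that $\E L_i\le\eta$ for every $i$. Suppose also that for every $x\in X$ the terms involving $x$, taken over all the $L_i$, have total expectation at most $\eta$.

Then there is a distribution on assignments of $X$ under which $L_i<1$ always holds for all $i$, and every clause $S$ on $X$, of any size, is false with probability at most $(1+1/k)^{|S|}q(S)$.
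\end{lemma}

\begin{proof}
Let $V$ be the disjoint union of $X$ and $I$. For $U\subseteq V$, let $L_i^U$ be the sum of those terms of $L_i$ whose variables lie in $U$. Put
$$\Phi_U=\prod_{i\in U\cap I}\max\{0,1-L_i^U\},\qquad\Psi(U)=\E\,\Phi_U.$$
Enlarging $U$ can only decrease $\Phi_U$. We prove by induction on $|U|$ that $\Psi(U-v)\le(1+1/k)\Psi(U)$ for all $v\in U$.

Call a term of $L_i^U$, $i\in U$, \emph{new} if $i=v$ or if it involves the variable $v$. Changing the factors of $\Phi_{U-v}$ into those of $\Phi_U$ one at a time gives
$$\Phi_{U-v}-\Phi_U\le\sum_{\text{new terms}}a\cdot\false{A}\cdot\Phi_{U-i-\vbl(A)},$$
where $i$ is the index of the function containing the term. The last factor is independent of the indicator. Its index set arises from $U-v$ by removing at most $k$ elements, so by induction its expectation is at most $e\,\Psi(U-v)$. The new terms have total expectation at most $\eta$. Hence $\Psi(U-v)-\Psi(U)\le\Psi(U-v)/(k+1)$, which completes the induction.

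Since $\Psi(\emptyset)=1$, it follows that $\Psi(V)>0$. Take the distribution with density $\Phi_V/\Psi(V)$ with respect to the product distribution. All $L_i$ are below $1$ on its support. The probability that $S$ is false is at most $q(S)\Psi(V-\vbl(S))/\Psi(V)\le(1+1/k)^{|S|}q(S)$.
\end{proof}

\section{A Lower Bound for Small Intersections}

Theorem \ref{thm:small} follows by shrinking the formula until Lemma \ref{lem:product} applies. We delete the variables with the most conflicts, where \cite{CGH} deletes those with the highest degree.

\begin{proof}[Proof of Theorem \ref{thm:small}]
We may assume that the formula $F$ has no pure literals, so it has at most $2L_c\le2\cdot8^k$ clauses. Put $d_0=2^{k-28\alpha}/k^{12}$, and call $x$ heavy if $d(x)d(\bar x)>d_0^2$. By \eqref{eq:products} there are at most $\alpha L_c/d_0^2=d_0^{1/\alpha}$ heavy variables.

Delete $\alpha$ literals from every clause, taking those on heavy variables first. Let $F'$ be the resulting $(k-\alpha)$-CNF. If a heavy variable $x$ survives in a clause, then $\alpha$ other heavy variables were deleted from that clause. These variables and $x$ determine the clause, so $x$ occurs at most $d_0$ times in $F'$. Hence $d(x)d(\bar x)\le d_0^2$ holds in $F'$ for all variables. Lemma \ref{lem:product}, with $k-\alpha$ in place of $k$, shows that $F'$ is satisfiable. Therefore so is $F$.
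\end{proof}

\section{A Lower Bound for All Intersection Sizes}

This section proves Theorem \ref{thm:general}. We assign the variables at random in batches, and choose their biases only when they are assigned. If few unsatisfied clauses contain a literal $u$, we make $u$ likely to be false and protect those clauses with Lemma \ref{lem:weighted}. This helps the clauses containing $\bar u$. A clause with few conflicts receives such help on its literals, and the help grows with the number of unassigned literals in the clauses it conflicts with. The intersection bound ensures that each of those clauses has at least $k-\alpha$ variables outside the given one.

Fix the parameters
$$J=\left\lfloor\frac{\log k}{4\log\log k}\right\rfloor,\quad\ell=\lceil k/J\rceil,\quad\delta=2^{-3\ell},\quad Z=\{2^{-i/k}:i=1,\dots,k\}.$$
Let $F$ be as in the theorem and write $g=g(\alpha/k)$. For large $k$ we have $c(F)\le2^{kg-4\ell}\le4^k$. We may assume that $F$ is nonempty and has no pure literals, so it has at most $8^k$ variables.

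When a variable $x$ is assigned, it also receives numbers $q(x),q(\bar x)\in(0,1)$ with sum $1$. At any moment, for $z\in Z$, call a set $A$ of literals \emph{$z$-open} if each of its assigned literals $u$ is false and has $q(u)\le z$. Let $A^\circ$ be the set of its unassigned literals, and put
$$w_z(A)=\begin{cases}z^{|A^\circ|}&\text{if $A$ is $z$-open,}\\0&\text{otherwise.}\end{cases}$$
We keep a list of \emph{guards}, which is initially empty and may contain repetitions. A guard is a pair $(A,z)$, where $A$ is a subset of a clause and $z\in Z$. Its weight is the current value of $w_z(A)$. It \emph{fails} if $A$ is $z$-open and completely assigned. The \emph{load} of an unassigned variable is the total weight of the guards containing it.

We run the following recursive procedure on the set of all variables. Its argument is a nonempty set of unassigned variables, all of which are assigned when it returns. The sets $P(u)$ and the numbers $z(u)$ and $\tau(u)$ are local to each call.

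\medskip
\noindent\textsc{Assign}$(H)$. For each literal $u$ on $H$, let $P(u)$ be the set of clauses containing $u$, and let $\tau(u)=1$.
\begin{enumerate}
\item Perform $J$ rounds of the following steps.
\begin{enumerate}
\item For each unassigned literal $u$ on $H$, let $z(u)$ be the largest $z\in Z$ with $\sum_{D\in P(u)}w_z(D)\le\delta$. If there is none, set $\tau(u)=1/2$. Otherwise replace $\tau(u)$ by $\min\{\tau(u),z(u)\}$, and for each $z(u)$-open $D\in P(u)$ make a \emph{request} $(u,D)$ of weight $w_{z(u)}(D)$. Requests last for this round only.
\item Let $H'$ be the set of unassigned variables $y$, inside or outside $H$, for which the requests $(u,D)$ with $y\in\vbl(D)$ have total weight greater than $2k2^\ell\delta$.
\item For each request $(u,D)$ with $|\vbl(D)\cap H'|<\ell$, remove $D$ from $P(u)$ and add the guard $(A,z(u))$, where $A$ consists of the literals of $D^\circ$ not on $H'$.
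\item If $H'\neq\emptyset$, call \textsc{Assign}$(H')$.
\end{enumerate}
\item Let $X$ be the set of variables of $H$ that are still unassigned. For each of them, take its literal $u$ with the larger $\tau(u)$, breaking ties by a fixed rule, and set $q(u)=\tau(u)$ and $q(\bar u)=1-\tau(u)$. Assign $X$ at random as in the next lemma.
\end{enumerate}

\begin{lemma}\label{lem:run}
The procedure terminates. Step 2 can always be carried out so that no guard fails and, conditioned on the past, every clause $S$ on $X$ is false with probability at most $(1+1/k)^{|S|}q(S)$.
\end{lemma}

\begin{proof}
The requests of a round have total weight at most $2|H|\delta$, and each involves at most $k$ variables. So $|H'|\le2^{-\ell}|H|$. The depth of the recursion is therefore at most $3k/\ell\le3J$, and the number of calls is at most $B=J^{3J+1}\le k^{3/4}\log k$.

A request has weight at most $\delta$, and $z(u)\ge1/2$, so its clause has at least $3\ell$ unassigned literals. Thus a new guard is nonempty, and its weight is at most $2^\ell$ times that of its request. It avoids $H'$, so Step 1(c) raises each load by at most $2k4^\ell\delta=2k2^{-\ell}$.

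Put $K=ek(k+1)$. Suppose that just before a Step 2 no guard has failed and all loads are at most $\theta$, where $0<K\theta\le1$. For a guard $(A,z)$, let $A_X$ be the set of its literals on $X$. Call the guard relevant if it has positive weight and $q(u)\le z$ for all $u\in A_X$. All other guards have weight zero after the step, and so cannot fail. The new weight of a relevant guard is
$$z^{|A^\circ|-|A_X|}\cdot\false{A_X}.$$
Under the product distribution, its expectation is at most the old weight.

We apply Lemma \ref{lem:weighted} to two kinds of functions. For each variable that remains unassigned, take its new load divided by $K\theta$. For each relevant guard with $A^\circ=A_X$, take its new weight divided by $K\theta$. Each function has expectation at most $1/K$. A guard contributes to at most $k$ functions, so the terms involving a given $x\in X$ have total expectation at most $k/K=\eta$. The lemma gives a distribution with the required bound under which all new loads are below $K\theta$. No guard fails, since a failing guard would have new weight $1\ge K\theta$.

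There are at most $B$ executions of Step 2 and at most $BJ$ of Step 1(c). By induction, we can therefore always choose $\theta$ so that
$$K\theta\le K^B\cdot BJ\cdot2k2^{-\ell}=2^{O(k^{3/4}\log^2k)-\ell}\le1.\qedhere$$
\end{proof}

The guards take care of every clause that has a variable biased against it.

\begin{lemma}\label{lem:guarded}
If a clause $D\in F$ is false at the end, then $q(u)\le1/2$ for all $u\in D$.
\end{lemma}

\begin{proof}
Let $u\in D$ have the largest $q(u)$, and suppose that $q(u)>1/2$. Every subset of $D$ is $z$-open at all times for every $z\ge q(u)$. Consider the call in whose Step 2 the literal $u$ is assigned. There $q(u)=\tau(u)$, so in each round $z(u)$ exists and is at least $q(u)$. Hence $(u,D)$ is a request in each round until $D$ is removed from $P(u)$.

If $D$ is removed, the guard created for it eventually fails, contrary to Lemma \ref{lem:run}. If it is never removed, each of the $J$ rounds assigns at least $\ell$ variables of $D$ in Step 1(d). This is impossible, since $J\ell\ge k$ and $u$ is still unassigned afterwards.
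\end{proof}

It remains to bound the probability that a clause is false in terms of its conflicts.

\begin{proof}[Proof of Theorem \ref{thm:general}]
Fix a clause $C$, and let $c(C)\ge1$ be the number of clauses that conflict with it. For such a clause $D$, let $D^*$ be the set of its literals on variables outside $C$. For $z\in Z$ define, at each moment,
$$M_{D,z}=\begin{cases}z^{-s}&\text{if $D^*$ is $z$-open and has $s$ assigned literals,}\\0&\text{if $D^*$ is not $z$-open,}\end{cases}\qquad M=\sum_{D,z}M_{D,z}.$$
Initially $M=k\,c(C)$, and always $M\le k8^k$. Let $M_{\max}$ be the largest value of $M$ during the run, and let $T$ be the random integer with
$$\delta2^{T-2}<M_{\max}\le\delta2^{T-1}.$$
Then $1\le T\le4k$.

\emph{The biases in a false clause.} Suppose that $C$ is false at the end. List its literals as $u_1,\dots,u_k$ in reverse order of assignment, breaking ties arbitrarily. Put $R_r=\max\{r,k-\alpha\}$. We claim that
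\begin{equation}\label{eq:bias}
q(u_r)\le2^{-f(T/R_r)}\qquad\text{for }r=1,\dots,k.
\end{equation}
If $T\ge R_r$, this is Lemma \ref{lem:guarded}. Otherwise let $z=2^{-\lfloor kT/R_r\rfloor/k}\in Z$, so that
$$1/2<2^{-T/R_r}\le z\le2^{-(T-1)/R_r}.$$
Consider Step 1(a) of any round of the call in whose Step 2 the literal $u_r$ is assigned. At that moment $u_1,\dots,u_r$ are unassigned. Let $D$ be a $z$-open clause containing $\bar u_r$, and let $s$ be the number of assigned literals of $D^*$. Since $D$ conflicts with $C$, the two clauses share at most $\min\{\alpha,k-r\}=k-R_r$ assigned variables. Thus $|D^\circ|\ge R_r-s$, which gives $w_z(D)\le z^{R_r}M_{D,z}$. Summing over $D$,
$$\sum_{D\in P(\bar u_r)}w_z(D)\le z^{R_r}M\le\delta.$$
So $z(\bar u_r)\ge z$ in every round, and $\tau(\bar u_r)\ge z>1/2$ in Step 2. The literal $u_r$ cannot be the one taken in Step 2, because then $q(u_r)=\tau(u_r)\ge\tau(\bar u_r)$ would contradict Lemma \ref{lem:guarded}. Therefore $q(u_r)=1-\tau(\bar u_r)\le1-2^{-T/R_r}$, which proves \eqref{eq:bias}.

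\emph{A supermartingale.} Fix an integer $t\in[1,4k]$. Let $M'_{D,z}$ and $M'$ be the processes $M_{D,z}$ and $M$, stopped at the first moment when $M>\delta2^{t-2}$. Let
$$W=\prod_{u\in C\text{ assigned}}\frac{\false{u}}{q(u)},$$
which we do not stop. In an execution of Step 2, let $S$ consist of the literals of $C$ on $X$ and, unless the processes have already stopped, the literals of $D^*$ on $X$. These literals are on distinct variables. Both $S$ and $q(S)$ are determined before the random choice is made. The step multiplies $WM'_{D,z}$ by at most $\false{S}/q(S)$.

Let $v\le2k$ be the current number of assigned variables in $\vbl(C)\cup\vbl(D)$. By Lemma \ref{lem:run}, $(1+1/k)^{-v}\,WM'_{D,z}$ is a supermartingale, and it starts at $1$. Summing over $D$ and $z$, the final values satisfy
$$\E[WM']\le e^2k\,c(C).$$
If $C$ is false and $T=t$, then \eqref{eq:bias} and Lemma \ref{lem:calculus} give
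$$WM'\ge\delta2^{t-2}\prod_{r=1}^k2^{f(t/R_r)}\ge\frac\delta4\,2^{kg}.$$
By Markov's inequality and a union bound over $t$, the clause $C$ is false with probability at most $16e^2k^2c(C)\,2^{3\ell-kg}$.

Since $\sum_Cc(C)=2c(F)\le2^{kg-4\ell+1}$, the expected number of false clauses is at most $32e^2k^22^{-\ell}<1$. So $F$ is satisfiable.
\end{proof}

\section{Upper bounds for the threshold}

We now prove Theorem \ref{thm:upper}. Put $\sigma=\lceil5k/\log k\rceil$. Our building block is the formula of \cite[Lemma 10]{SZ}, placed on enough variables to make its intersections small. A clause is called positive or negative if all its literals are.

\begin{lemma}\label{lem:block}
Let $k$ be large, $1\le r,r'\le k$ and $1/4\le z\le3/4$. There is an unsatisfiable $\sigma$-intersecting formula consisting of at most $3k^3z^{-r}$ negative clauses of size $r$ and at most $3k^3(1-z)^{-r'}$ positive clauses of size $r'$.
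\end{lemma}

\begin{proof}
On $n=k^3$ variables, draw $\lceil2nz^{-r}\rceil$ negative $r$-clauses and $\lceil2n(1-z)^{-r'}\rceil$ positive $r'$-clauses, uniformly and independently. An assignment with at least $zn$ true variables falsifies a random negative clause with probability at least $(z-k/n)^r\ge z^r/2$. Every other assignment falsifies a random positive clause with probability at least $(1-z)^{r'}/2$. So the formula is satisfiable with probability at most $2^ne^{-n}$.

Two draws share more than $\sigma$ variables with probability at most $\binom k\sigma(k/n)^\sigma\le k^{-\sigma}\le2^{-5k}$. There are at most $6k^34^k$ draws, so with probability $1-o(1)$ this happens for no pair.
\end{proof}

We nest these blocks so that each has about $2^T$ negative clauses. This keeps the number of conflicts within a factor of about $2^T$ of the number of clauses.

\begin{lemma}\label{lem:nested}
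Let $k$ be large and let $T$ be an integer with $k/2\le T\le k$. There is an unsatisfiable $(k-T+\sigma)$-intersecting $k$-CNF with at most $2^{k\,h(T/k)+O(\sqrt k\log k)}$ conflicts.
\end{lemma}

\begin{proof}
Choose integers $T=r_0<r_1<\dots<r_b=k$ with $b\le\lceil\sqrt k\rceil$ and gaps at most $\lceil\sqrt k\rceil$. We construct unsatisfiable $(r_i-T+\sigma)$-intersecting $r_i$-CNFs $F_i$.

Let $F_0$ be the block with $r=r'=T$ and $z=1/2$. For $i\ge1$, take the block with $r=r_i$, $r'=r_i-r_{i-1}$ and $z=2^{-T/r_i}\in[1/2,3/4]$. For each of its positive clauses $P$, take a copy of $F_{i-1}$ on new variables, and replace $P$ by the clauses $P\cup D$, where $D$ ranges over that copy. This is $F_i$.

As $F_{i-1}$ is unsatisfiable, an assignment satisfying $F_i$ would satisfy every $P$, and thus the whole block. So $F_i$ is unsatisfiable. Two clauses that replace the same $P$ share at most $(r_i-r_{i-1})+(r_{i-1}-T+\sigma)$ variables. Any other two share at most $\sigma$.

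Define
$$m_0=6k^32^T,\qquad m_i=6k^3\,2^{(r_i-r_{i-1})f(T/r_i)}\,m_{i-1}.$$
Every block has at most $3k^32^T$ negative clauses, and for $i\ge1$ the formula $F_i$ uses at most $m_i/(2m_{i-1})$ copies of $F_{i-1}$. By induction, $F_i$ has at most $m_i$ clauses. Each conflict of $F_i$ either involves a negative clause of its outermost block or comes from a conflict within one copy of $F_{i-1}$. Again by induction,
$$c(F_i)\le(i+1)\cdot3k^32^T\,m_i.$$
It follows that
$$\log c(F_b)\le2T+\sum_{i=1}^b(r_i-r_{i-1})f(T/r_i)+O(\sqrt k\log k).$$
On $[T,k]$ the function $r\mapsto f(T/r)$ is monotone with values in $[1,2]$. So the sum is within $\lceil\sqrt k\rceil$ of $\int_T^kf(T/r)\,dr$, and Lemma \ref{lem:calculus} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We begin with $U_c$. For $\alpha=k$, take all $2^k$ clauses on $k$ variables. For $\alpha<k$, choose a prime $p$ between $k2^{k/\alpha}$ and $2k2^{k/\alpha}$, and use the $n=kp$ variables in $\{1,\dots,k\}\times\mathbb F_p$. Since $p^\alpha\ge k2^k$, we can choose $k2^k$ distinct polynomials over $\mathbb F_p$ of degree at most $\alpha$ with constant term zero. Adding all constants to them gives $2^kn$ polynomials.

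Their graphs over $\{1,\dots,k\}$ are $k$-sets of variables, any two of which share at most $\alpha$ elements. Every variable lies in exactly $k2^k$ of them. Turn each graph into a clause by choosing independent uniform signs. The expected number of satisfying assignments is $2^n(1-2^{-k})^{2^kn}<1$, so some choice is unsatisfiable. It has at most $n(k2^k)^2/2\le U_c$ clause intersection pairs.

We turn to $U'_c$. If $\alpha<\sigma$, then $k\,g(\alpha/k)\ge2k-\sigma$, and so $U_c\le U'_c$. If $\alpha\ge\sigma$, apply Lemma \ref{lem:nested} with
$$T=\max\{k-\alpha+\sigma,\ \lceil t^*k\rceil\}.$$
The resulting formula is $\alpha$-intersecting. The ratio $T/k$ exceeds $\max\{1-\alpha/k,t^*\}$ by an amount between $0$ and $\sigma/k$. Since $h'\le1$, we get $k\,h(T/k)\le k\,g(\alpha/k)+\sigma$. For large $k$ the formula therefore has at most $U'_c$ conflicts.
\end{proof}

\end{document}
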